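\documentclass[journal,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mPsi}{\boldsymbol{\Psi}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PD}{\mathcal{M}_n^{+}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof that Convex Quantization\\ Preserves Logconcavity}
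\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data corrupted by logconcave noise and then quantized on convex regions
have a logconcave likelihood. Del Aguila Pla, Boquet-Pujadas, and
Jald\'en proved this for the location parameter, and jointly with
scalar or, for componentwise quantizers, diagonal scale parameters.
Their proof uses four geometric lemmas and quotes Pr\'ekopa's
inequality for Minkowski sums. We give a shorter proof of the full
theorem that quotes no such inequality. It consists of one identity
between fractions and one classical comparison of interval lengths.
Separately, we show that the theorem does not extend to arbitrary scale
matrices, a case that they left open.
\end{abstract}

\begin{IEEEkeywords}
Likelihood, Logconcavity, Vector quantization, Grouped data,
Location-scale models.
\end{IEEEkeywords}

\section{Introduction}

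A digital detector reports only the region in which a measurement fell.
The exact likelihood of its output is therefore an integral over that
region, and it seldom has a closed form. If this integral is logconcave
in the parameters, maximum-likelihood estimation is nonetheless a convex
problem. In this letter, we derive its logconcavity from first
principles.

For scalar data grouped in intervals, such results go back to
Pratt~\cite{Pratt} and Burridge~\cite{Burridge}. Recent work treats
intervals~\cite{Ekvall} and polyhedra~\cite{Sablica} whose thresholds are
affine in the parameters. The theorem that we study, which covers
arbitrary convex regions and includes the scale parameter, is due to del
Aguila Pla, Boquet-Pujadas, and Jald\'en~\cite[Theorem~3]{ABJ}. Theirs is
the only proof of the full statement that we know. It assigns to each
parameter value the set of noise vectors that explain the observation.
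It then shows that these sets are convex, and that averaging parameters
amounts to taking Minkowski averages of the sets, by way of two
inclusions and a study of matrix-weighted
combinations~\cite[Lemmas~5--8]{ABJ}. The conclusion comes from
Pr\'ekopa's inequality for logconcave measures on
$\R^n$~\cite{Prekopa}, which is quoted without proof.

We work instead with a single function of the parameters and of the
measurement \emph{before it is scaled}. One identity shows that this
function is logconcave. We then integrate out the measurement one
coordinate at a time, so that the only sets whose sizes we compare are
intervals. This replaces both the four lemmas and the quoted inequality.
Beyond basic Lebesgue integration, the only result that we assume is the
inequality between the weighted arithmetic and geometric means of two
numbers.

Our contribution is this route to the theorem; its tools are classical.
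The identity is the one by which perspective maps preserve
convexity~\cite[Section~2.3.3]{Boyd}, and its weights also occur
in~\cite[Lemma~7]{ABJ}. Writing a probability as the integral of a jointly
logconcave function is a standard device in stochastic
programming~\cite{PrekopaBook}, \cite[Section~3.5.2]{Boyd}. The
integration step is the bounded, one-variable case of Pr\'ekopa's theorem
on marginals~\cite{Prekopa}. We prove it in full by specializing the
level-set argument of Brascamp and Lieb~\cite{BL} to intervals
(see~\cite{SW,Lin} for expositions of that theorem).

In Section~\ref{sec:cont}, we set up the model for continuous data. We
state the theorem in Section~\ref{sec:quant} and prove it in
Section~\ref{sec:proof}. The Appendix, which the proof does not use,
addresses the question on general scale matrices raised
in~\cite[Remark~10]{ABJ}.

\section{Logconcavity Before Quantization}\label{sec:cont}

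As in~\cite{ABJ}, we abbreviate convex combinations by
$\vv_\alpha\coloneqq\alpha\vv_1+(1-\alpha)\vv_0$. A function $g\geq0$ on a
convex set is \emph{logconcave} if
\begin{equation}\label{eq:lc}
  g(\vv_\alpha)\geq g(\vv_1)^{\alpha}\,g(\vv_0)^{1-\alpha}
\end{equation}
for all $\vv_0,\vv_1$ and all $\alpha\in(0,1)$. Directly from
\eqref{eq:lc}, indicators of convex sets are logconcave, and logconcavity
is preserved by products, minima, and affine substitutions. Moreover, the
sets $\{g>s\}$ are convex, so $g$ is Lebesgue measurable.

Let $\PD$ be the set of real positive-definite $n\times n$ matrices. The
continuous data $\vy\in\R^n$ follow the model
\begin{equation}\label{eq:model}
  \vy=\mPsi^{-1}\vu,\qquad \vu=\mS\vx+\vw .
\end{equation}
Here, $\mS\in\R^{n\times m}$ is known, $\vx\in\R^m$ is the location
parameter, $\mPsi\in\PD$ is the scale parameter, and the noise $\vw$ has
probability density function (pdf) $f$. The unscaled measurement $\vu$ has
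pdf $f(\vu-\mS\vx)$. If $f$ is logconcave, this pdf is jointly logconcave
in $(\vx,\vu)$.

\begin{remark}[Choice of the Integration Variable]
The pdf of $\vy$ is $\det(\mPsi)f(\mPsi\vy-\mS\vx)$. Because of the product
$\mPsi\vy$, it is generally not jointly logconcave in the parameters and
the data. This is why we integrate over $\vu$ rather than $\vy$.
\end{remark}

\section{Logconcavity After Quantization}\label{sec:quant}

A quantizer is a map $Q$ from $\R^n$ to a countable set. It is
\emph{convex} if all of its regions $Q^{-1}(z)$ are convex. It is
\emph{componentwise} if each region is a product of intervals, as happens
when every coordinate has its own analog-to-digital converter. These
intervals may be unbounded and need not contain their endpoints. For an
observation $z=Q(\vy)$, we write $\cK\coloneqq Q^{-1}(z)$. The likelihood is
\begin{equation}\label{eq:lik}
  \cL(\vx,\mPsi;z)\coloneqq
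  \operatorname{P}\!\left[\mPsi^{-1}(\mS\vx+\vw)\in\cK\right].
\end{equation}

\begin{theorem}[Convex Quantizers Yield Logconcave Likelihoods
{\cite[Theorem~3]{ABJ}}]\label{th:main}
Let $f$ be logconcave and let $Q$ be convex. Then, for every $z$, the
likelihood \eqref{eq:lik} is jointly logconcave in
$(\vx,\mPsi)\in\R^m\times\cP$ in each of the following cases:
\begin{enumerate}
  \item[a)] $\cP=\{\mPsi_*\}$ for a fixed $\mPsi_*\in\PD$;
  \item[b)] $\cP=\{\psi\mI:\psi>0\}$;
  \item[c)] $\cP$ is the set of diagonal matrices in $\PD$, and $Q$ is
  componentwise.
\end{enumerate}
\end{theorem}

\section{Elementary Proof of Logconcavity}\label{sec:proof}

We first show how to integrate out one coordinate. We denote length by
$|\cdot|$ and use the layer-cake formula
$\int h\,\mathrm{d}t=\int_0^\infty|\{h>s\}|\,\mathrm{d}s$ for $h\geq0$.

\begin{lemma}[Integrating Out One Variable Preserves Logconcavity]
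\label{lem:one}
Let $\Theta$ be a convex set, $J$ a bounded interval, and $g$ a bounded
logconcave function on $\Theta\times J$. Then,
$G(\theta)\coloneqq\int_J g(\theta,t)\,\mathrm{d}t$ is bounded and
logconcave.
\end{lemma}

\begin{proof}
Boundedness is clear. Fix $\theta_0,\theta_1\in\Theta$ and
$\alpha\in(0,1)$. Let $M_i=\sup_t g(\theta_i,t)$ for $i\in\{0,1\}$, and
let $M=M_1^\alpha M_0^{1-\alpha}$. We may assume that $M>0$, since
otherwise $G(\theta_0)G(\theta_1)=0$.

For $s\in(0,1)$, the sets $J_i(s)=\{t:g(\theta_i,t)>sM_i\}$ are nonempty
intervals. As $t_0$ and $t_1$ range over $J_0(s)$ and $J_1(s)$, the points
$t_\alpha$ fill an interval of length
$\alpha|J_1(s)|+(1-\alpha)|J_0(s)|$. By \eqref{eq:lc}, all of them satisfy
$g(\theta_\alpha,t_\alpha)>sM$. Therefore,
\begin{align*}
  \frac{G(\theta_\alpha)}{M}
  &\geq\int_0^1\bigl(\alpha|J_1(s)|+(1-\alpha)|J_0(s)|\bigr)\,\mathrm{d}s\\
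  &=\alpha\,\frac{G(\theta_1)}{M_1}+(1-\alpha)\,\frac{G(\theta_0)}{M_0}\\
  &\geq\frac{G(\theta_1)^\alpha\,G(\theta_0)^{1-\alpha}}{M}.
\end{align*}
The first two steps use the layer-cake formula, and the last is the
arithmetic--geometric mean inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The set
\begin{equation*}
  \cC\coloneqq\{(\mPsi,\vu)\in\cP\times\R^n:\mPsi^{-1}\vu\in\cK\}
\end{equation*}
is convex. In case a), it is $\{\mPsi_*\}\times\mPsi_*\cK$. In case b),
its convexity follows from that of $\cK$ and the identity
\begin{equation}\label{eq:persp}
  \frac{\vu_\alpha}{\psi_\alpha}
  =\frac{\alpha\psi_1}{\psi_\alpha}\,\frac{\vu_1}{\psi_1}
  +\frac{(1-\alpha)\psi_0}{\psi_\alpha}\,\frac{\vu_0}{\psi_0},
\end{equation}
whose two weights are positive and sum to one. In case c), $\cK$ is a
product of intervals, and we apply \eqref{eq:persp} to each coordinate.
Hence, the integrand in
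\begin{equation}\label{eq:int}
  \cL(\vx,\mPsi;z)=\int_{\R^n}
  f(\vu-\mS\vx)\,\mathbf{1}_{\cC}(\mPsi,\vu)\,\mathrm{d}\vu
\end{equation}
is a logconcave function $g$ of $(\vx,\mPsi,\vu)$.

For $R>0$, the function $\min\{g,R\}$ is bounded and logconcave. Applying
Lemma~\ref{lem:one} once for each coordinate of $\vu$, we find by
Fubini's theorem that
\begin{equation*}
  \int_{[-R,R]^n}\min\{g(\vx,\mPsi,\vu),R\}\,\mathrm{d}\vu
\end{equation*}
is logconcave in $(\vx,\mPsi)$. As $R\to\infty$, this integral tends to
\eqref{eq:int} by monotone convergence, and \eqref{eq:lc} passes to the
limit.
\end{proof}

\appendix[General Scale Matrices]

Whether the likelihood can be logconcave on all of $\R^m\times\PD$ is left
open in~\cite[Remark~10]{ABJ}. It is in two trivial cases: $\cL\equiv1$ if
$\cK=\R^n$, and $\cL\equiv0$ if the convex set $\cK$ has empty interior. We
show that there are no others when $n\geq2$ and the location $\mS\vx$ is
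unconstrained. Failures of concavity in the dependence parameters of
interval-censored Gaussian models have been noted before~\cite{Hothorn}.
Our construction is suggested by the observation that matrix-weighted
combinations of two points fill a ball~\cite[Lemma~9]{ABJ}.

\begin{proposition}[General Scale Matrices Preclude Logconcavity]
\label{prop:no}
Let $n\geq2$, let $\mS$ have rank $n$, and let $\cK\neq\R^n$ be convex with
nonempty interior. Then, whatever the noise distribution, \eqref{eq:lik}
is not logconcave on $\R^m\times\PD$.
\end{proposition}

\begin{proof}
Suppose that it is. By composing with a linear right inverse of $\mS$, we
may assume that $\mS=\mI$. For $\vy\in\R^n$, $\mPsi\in\PD$, and $t>0$,
\begin{equation}\label{eq:limit}
  \cL(t\mPsi\vy,t\mPsi;z)
  =\operatorname{P}\!\left[\vy+t^{-1}\mPsi^{-1}\vw\in\cK\right].
\end{equation}
As $t\to\infty$, this tends to $1$ if $\vy$ is interior to $\cK$, and to
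$0$ if $\vy$ lies outside the closure $\overline{\cK}$.

Let $\cK$ contain the open ball with center $\vc$ and radius $r>0$. Given
a unit vector $\ve$, choose a unit vector $\vd\perp\ve$ and set
\begin{align*}
  \mPsi_\pm&=\mI\pm\tfrac34\bigl(\ve\vd^{\mathrm T}+\vd\ve^{\mathrm T}\bigr),\\
  \vy_\pm&=\vc+\tfrac23r\,(\ve\pm\vd).
\end{align*}
The matrices $\mPsi_\pm$ are symmetric with eigenvalues at least $1/4$.
The points $\vy_\pm$ lie in the ball because $2\sqrt2/3<1$. The midpoint of
the two pairs $(\mPsi_\pm\vy_\pm,\mPsi_\pm)$ is $(\vy,\mI)$, where
\begin{equation*}
  \vy=\vc+\tfrac23r\,\ve+\tfrac34\cdot\tfrac23r\,\ve=\vc+\tfrac76r\,\ve .
\end{equation*}
By \eqref{eq:limit}, $\cL(t\mPsi_\pm\vy_\pm,t\mPsi_\pm;z)\to1$. Logconcavity
then forces $\cL(t\vy,t\mI;z)\to1$, and so $\vy\in\overline{\cK}$.

Since $\ve$ is arbitrary, the convex set $\overline{\cK}$ contains the ball
with center $\vc$ and radius $7r/6$. A convex set has the same interior as
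its closure, so $\cK$ contains the corresponding open ball. Iterating
gives $\cK=\R^n$, a contradiction.
\end{proof}

\begin{remark}
Proposition~\ref{prop:no} rules out an extension of
Theorem~\ref{th:main} to $\cP=\PD$, even for Gaussian noise and 1-bit
componentwise quantizers. It makes no claim about particular matrices
$\mS$ of rank less than $n$.
\end{remark}

\end{document}
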